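\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{observation}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newcommand{\NP}{\textsf{NP}}

\title{Justified envy-freeness in symmetric hedonic games\\ with fixed-size coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents with symmetric, additively separable preferences who must be divided into coalitions of a fixed size without justified envy. For coalitions of size three, McKay, Cseh and Manlove proved that this is always possible when valuations lie in $\{0,1\}$, and that deciding whether it is possible is \NP-complete when they lie in $\{0,\dots,6\}$. They asked whether hardness persists for valuations in $\{0,1,2\}$.

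We show that every symmetric game with valuations in $\{0,1,2\}$ has a justified envy-free partition into triples, and that one can be found in quadratic time. We then strengthen their hardness theorem: the existence problem is \NP-complete for symmetric valuations in $\{0,\dots,4\}$, and this holds for every fixed coalition size $k\ge3$. For triples, we also reduce the smallest known symmetric game without a solution from twelve agents to six, which is optimal. The only maximum valuation left unclassified for triples is $3$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background and motivation}

Suppose that a set of people is to be split into teams of equal size, and that each person judges a team by adding up the values that they place on their team-mates. This is an \emph{Additively Separable Hedonic Game} (ASHG)~\cite{BJ02} with a fixed coalition size. It is often impossible to ensure that nobody wants another person's place. A more modest goal is to rule out \emph{justified envy}, where one agent wants the place of another and all the remaining members of that team would welcome the exchange.

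McKay, Cseh and Manlove~\cite{MCM24} classified the complexity of achieving this goal for teams of three. For preferences that need not be symmetric their classification is sharp: a solution always exists for valuations in $\{0,1\}$, while deciding existence is \NP-complete for valuations in $\{0,1,2\}$. For symmetric preferences, where a valuation measures the compatibility of a pair, a gap remained. Their hardness proof uses valuations up to $6$ and rests on a twelve-agent game found by computer search.

They asked whether the symmetric problem is already hard for valuations in $\{0,1,2\}$, and whether there is a symmetric game without a solution on fewer than twelve agents. They also conjectured that their hardness results extend to every fixed coalition size $k\ge3$. We answer both questions, and prove the conjecture in the case of justified envy with symmetric preferences.

\subsection{Preliminaries}
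\label{sec:prelims}

A \emph{symmetric ASHG} $(N,w)$ consists of a set $N$ of agents and an integer \emph{valuation} $w(x,y)=w(y,x)$ for every two distinct agents $x$ and $y$. Preferences are \emph{binary} if all valuations lie in $\{0,1\}$, and \emph{ternary} if they lie in $\{0,1,2\}$. The \emph{utility} of an agent $x$ for a set $S\subseteq N$ is
\[
u_x(S)=\sum_{y\in S\setminus\{x\}}w(x,y).
\]

The coalition size $k\ge3$ is a constant, and we always assume that $|N|=kn$ for a positive integer $n$. A \emph{partition} divides $N$ into $n$ coalitions of size $k$, which we call \emph{triples} when $k=3$. For a partition $\pi$, we write $\pi(x)$ for the coalition of $x$ and $u_x(\pi)$ for $u_x(\pi(x))$.

Let $x$ and $y$ lie in different coalitions of $\pi$, and let $R=\pi(y)\setminus\{y\}$. Following~\cite{MCM24}, $x$ has \emph{justified envy} (\emph{j-envy}) for $y$ if
\[
u_x(R)>u_x(\pi)
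\qquad\text{and}\qquad
w(z,x)>w(z,y)\ \text{ for every } z\in R.
\]
The partition is \emph{j-envy-free} if there are no such $x$ and $y$. This can be checked in polynomial time, so all the existence problems below belong to \NP.

We call $y$ \emph{protected} in $\pi$ if some other agent $z\in\pi(y)$ values no agent more highly than $y$. The second condition in the definition of j-envy gives the following.

\begin{observation}
\label{obs:protected}
No agent has j-envy for a protected agent.
\end{observation}

Both of our reductions start from the following problem.

\begin{problem}[$K_k$-Factor]
\label{pr:factor}
\mbox{}\\
\textit{Input:} a simple undirected graph $\Gamma=(W,E)$, where $|W|$ is a positive multiple of $k$\\
\textit{Question:} does $\Gamma$ have a \emph{$K_k$-factor}, that is, a partition of $W$ into cliques of size $k$?
\end{problem}

By a theorem of Kirkpatrick and Hell~\cite{KH83}, this problem is \NP-complete for every fixed $k\ge3$. The case $k=3$ is Partition into Triangles~\cite{GJ79}.

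\subsection{Our contribution}

Our results are compared with those of~\cite{MCM24} in Table~\ref{tab:results}. Consider symmetric valuations in $\{0,\dots,m\}$ and coalitions of size three. Previously, existence was known to be guaranteed for $m\le1$ and to be \NP-complete to decide for $m\ge6$. We extend the first range to $m\le2$ and the second to $m\ge4$. We do not settle $m=3$. Our existence theorem is for triples only, whereas hardness for $m\ge4$ holds for every fixed $k\ge3$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
coalition size & symmetric valuations & always exists? & finding & shown in\\
\hline
$3$ & $\{0,1\}$ & yes & \textsf{P} & \cite[Obs.~4.1]{MCM24}\\
$3$ & $\{0,\dots,6\}$ & no & \NP-hard & \cite[Thm.~4.16]{MCM24}\\
\hline
$3$ & $\{0,1,2\}$ & yes & $O(|N|^2)$ & Thm.~\ref{thm:ternary}\\
$3$ & $\{\alpha,\beta,\gamma\}$, $\alpha+\gamma\ge2\beta$ & yes & $O(|N|^2)$ & Thm.~\ref{thm:ternary}\\
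$3$ & $\{0,1,2,3,4\}$ & no & \NP-hard & Thm.~\ref{thm:triples}\\
$3$ & $\{0,2,3,5\}$ & no & \NP-hard & Thm.~\ref{thm:triples}\\
fixed $k\ge4$ & $\{0,2,3,4\}$ & no & \NP-hard & Thm.~\ref{thm:larger}\\
\hline
\end{tabular}
\caption{J-envy-free partitions in symmetric ASHGs. Here $\alpha<\beta<\gamma$. Results of~\cite{MCM24} are numbered as in its arXiv version.}
\label{tab:results}
\end{table}

\subsubsection{Structure of the paper}

In Section~\ref{sec:ternary} we give the algorithm for triples and symmetric ternary preferences (Theorem~\ref{thm:ternary}). It works for any three values $\alpha<\beta<\gamma$ with $\alpha+\gamma\ge2\beta$. This includes $\{-1,0,c\}$ for every $c\ge1$, where each pair of agents are enemies, neutral, or friends.

In Section~\ref{sec:triples} we describe a symmetric six-agent game with no j-envy-free partition into triples (Theorem~\ref{thm:six}). From it we derive \NP-completeness for triples, both with maximum valuation $4$ and, separately, with only four distinct values (Theorem~\ref{thm:triples}).

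In Section~\ref{sec:larger} we use a different reduction to prove \NP-completeness for every fixed $k\ge4$ and symmetric valuations in $\{0,2,3,4\}$ (Theorem~\ref{thm:larger}). Section~\ref{sec:conclusion} lists the cases that remain open.

\subsection{Related work}

\subsubsection{Justified envy}

The closest work is~\cite{MCM24}, and we know of no later improvement to its results on justified envy. We use two of its ideas. Its algorithm for binary preferences~\cite[Thm.~4.3]{MCM24} swaps envious and envied agents and is analysed with a potential function, a standard tool for hedonic games~\cite{BJ02,GS19}. Our algorithm has a different potential and a second kind of move. Its hardness proof for symmetric preferences combines a game that has no solution, some auxiliary pairs, and an instance of Partition into Triangles. Section~\ref{sec:reduction3} keeps that design, and the new ingredient there is the six-agent game.

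For coalitions of unrestricted size, Barrot and Yokoo~\cite{BY19} proved that it is \NP-complete to decide whether a symmetric ASHG has a partition that is both individually stable and j-envy-free.

\subsubsection{Other solution concepts}

McKay and Manlove~\cite{MM21} showed that binary symmetric preferences always admit a core stable partition into triples. Such a partition is j-envy-free. Bil\`o et al.~\cite{BMM22} studied stability against swaps when coalition sizes are fixed, and Bullinger et al.~\cite{BDEG25} studied single-agent deviations when sizes are bounded above and below. Li et al.~\cite{LMNS23} and Shah and Viswanathan~\cite{SV26} obtained approximately envy-free balanced partitions of a friendship graph. In their setting envy need not be justified.

The cyclic pattern behind the reduction in Section~\ref{sec:larger} goes back to the roommates example of Gale and Shapley~\cite{GS62}. Attaching an unsolvable gadget to each element of a covering problem is a familiar way to prove hardness of stability in hedonic games; see Aziz et al.~\cite{ABS10} and Peters and Elkind~\cite{PE15}.

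\section{Triples and ternary preferences}
\label{sec:ternary}

In this section $k=3$, and $(N,w)$ is a symmetric ASHG with valuations in $\{\alpha,\beta,\gamma\}$, where $\alpha<\beta<\gamma$ and $\alpha+\gamma\ge2\beta$. We first show that whenever j-envy occurs, the two triples involved can be rearranged so that a potential increases. We then turn this into an algorithm.

Call a pair of agents \emph{low}, \emph{medium} or \emph{high} if its valuation is $\alpha$, $\beta$ or $\gamma$ respectively. We write $xy$ for the pair $\{x,y\}$. For a triple $t$, let $h(t)$ and $\mu(t)$ be the numbers of high and medium pairs in $t$, and let
\[
e(t)=
\begin{cases}
1 & \text{if $t$ has two high pairs and one medium pair,}\\
-1 & \text{if $t$ has two high pairs and one low pair,}\\
0 & \text{otherwise.}
\end{cases}
\]
The \emph{score} of $t$ is
\[
\varphi(t)=9h(t)+\mu(t)+e(t).
\]
It is an integer between $0$ and $27$. Since $-1\le\mu(t)+e(t)\le3$, the sum of $\mu+e$ over two triples can change by at most $8$. This gives the next observation.

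\begin{observation}
\label{obs:high}
If two triples are replaced by two triples that contain more high pairs in total, then the total score strictly increases.
\end{observation}

\begin{lem}
\label{lem:improve}
If $x$ has j-envy for $y$ in $\pi$, then $\pi(x)\cup\pi(y)$ can be divided into two triples whose total score exceeds $\varphi(\pi(x))+\varphi(\pi(y))$.
\end{lem}
\begin{proof}
Write $\pi(x)=\{x,x_1,x_2\}$ and $\pi(y)=\{y,y_1,y_2\}$, where $w(x,x_1)\ge w(x,x_2)$ and $w(x,y_1)\ge w(x,y_2)$. By symmetry of $w$, the conditions for j-envy are
\begin{gather}
w(x,y_1)+w(x,y_2)>w(x,x_1)+w(x,x_2),\label{eq:gain}\\
w(x,y_1)>w(y,y_1),\qquad w(x,y_2)>w(y,y_2).\label{eq:approve}
\end{gather}
By~\eqref{eq:approve}, neither $xy_1$ nor $xy_2$ is low, and neither $yy_1$ nor $yy_2$ is high.

Let $i$ be the number of high pairs among $xx_1,xx_2$, and let $j$ be the number among $xy_1,xy_2$. Inequality~\eqref{eq:gain} excludes $i=2$. If $i=1$ then its right-hand side is at least $\alpha+\gamma\ge2\beta$, which forces $j\ge1$. Hence $i\le1$ and $i\le j$.

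Consider the \emph{swap}, which forms the triples $\{x,y_1,y_2\}$ and $\{y,x_1,x_2\}$. It removes the pairs $xx_1,xx_2,yy_1,yy_2$ and adds the pairs $xy_1,xy_2,yx_1,yx_2$. If $j>i$, or if $yx_1$ or $yx_2$ is high, then the swap increases the number of high pairs and Observation~\ref{obs:high} applies. We may therefore assume that $i=j$ and that neither $yx_1$ nor $yx_2$ is high. The swap then preserves the number of high pairs. Two cases remain.

\begin{itemize}
\item Suppose $i=j=0$. Then $xy_1$ and $xy_2$ are medium. By~\eqref{eq:approve}, $yy_1$ and $yy_2$ are low, and by~\eqref{eq:gain} at most one of $xx_1,xx_2$ is medium. So the swap increases the number of medium pairs. Each old or new triple has at most one high pair, so $e$ is zero on all four. Thus the swap increases the total score.

\item Suppose $i=j=1$. Then $xx_1$ and $xy_1$ are high and $xy_2$ is medium. By~\eqref{eq:gain}, $xx_2$ is low, and by~\eqref{eq:approve}, $yy_2$ is low. The swap adds the medium pair $xy_2$, and the only removed pair that can be medium is $yy_1$. So the number of medium pairs does not decrease.

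The old and new triples of $y$ each have at most one high pair, so $e$ is zero on both. For the old triple of $x$, the value of $e$ is $-1$ if $x_1x_2$ is high and $0$ otherwise. For the new triple of $x$, it is $1$ if $y_1y_2$ is high and $0$ otherwise. Thus the swap increases the total score whenever $x_1x_2$ or $y_1y_2$ is high.

If neither is high, then $xx_1$ is the only high pair in the two old triples. In this case, instead of swapping, form the triples
\[
\{x,x_1,y_1\}\quad\text{and}\quad\{y,x_2,y_2\}.
\]
The first contains the two high pairs $xx_1$ and $xy_1$, so Observation~\ref{obs:high} applies.\qedhere
\end{itemize}
\end{proof}

In the running time below, an addition or comparison of valuations counts as one step.

\begin{thm}
\label{thm:ternary}
Let $\alpha<\beta<\gamma$ satisfy $\alpha+\gamma\ge2\beta$. Every symmetric ASHG with valuations in $\{\alpha,\beta,\gamma\}$ has a j-envy-free partition into triples, and one can be found in $O(|N|^2)$ time. In particular, this holds for symmetric ternary preferences.
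\end{thm}
\begin{proof}
Start from any partition into triples, with all triples unmarked. While there is an unmarked triple $t$, compare it with each other triple $t'$, testing for j-envy in both directions. If none is found, mark $t$. If j-envy is found between $t$ and some $t'$, examine the ten ways of dividing $t\cup t'$ into two triples, and replace $t$ and $t'$ by a division of largest total score. The two new triples are unmarked.

Whether one agent has j-envy for another depends only on their two triples. Hence there is never j-envy between two marked triples, and the partition is j-envy-free when the loop ends.

By Lemma~\ref{lem:improve}, each replacement increases $\sum_{t\in\pi}\varphi(t)$, which is an integer between $0$ and $27n$. So there are at most $27n$ replacements. At most $55n$ triples are therefore created, counting the initial ones and counting repetitions, and each is marked at most once. The loop thus has $O(n)$ iterations, each taking $O(n)$ time.
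\end{proof}

\section{Triples and valuations at most four}
\label{sec:triples}

In this section $k=3$. In Section~\ref{sec:six} we construct a six-agent game without a j-envy-free partition, and in Section~\ref{sec:reduction3} we use it in a reduction.

To cover two sets of valuations at once, we fix integers $p,q,r,s$ such that
\begin{equation}
\label{eq:parameters}
0<p<q<r\le s,\qquad r<2q<p+s,\qquad 2p\le s.
\end{equation}
Both $(p,q,r,s)=(1,2,3,4)$ and $(p,q,r,s)=(2,3,5,5)$ satisfy these conditions. Every valuation in this section lies in $\{0,p,q,r,s\}$.

\subsection{A game with six agents}
\label{sec:six}

\begin{definition}
\label{def:H}
The game $H$ has the following six agents and valuations.
\[
\begin{array}{c|cccccc}
 & a_1 & a_2 & b_1 & b_2 & c_1 & c_2\\ \hline
a_1 & - & r & q & 0 & q & q\\
a_2 & r & - & 0 & q & q & q\\
b_1 & q & 0 & - & 0 & p & p\\
b_2 & 0 & q & 0 & - & p & p\\
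c_1 & q & q & p & p & - & s\\
c_2 & q & q & p & p & s & -
\end{array}
\]
We also write $H$ for its set of agents.
\end{definition}

Informally, $a_1$ and $a_2$ chase each other. Each wants to join the other, but the third member of their triple is then worthless to one of them, who leaves for $\{c_1,c_2\}$. They cannot settle down with one of $c_1,c_2$ either, because that agent would leave to rejoin its partner.

\begin{thm}
\label{thm:six}
The game $H$ has no j-envy-free partition into triples. No ASHG with fewer agents has this property.
\end{thm}
\begin{proof}
A smaller game has three agents, and its only partition is j-envy-free. For the first claim, note that $H$ has two symmetries: exchanging $c_1$ with $c_2$, and exchanging $(a_1,b_1)$ with $(a_2,b_2)$. Let $\pi$ be a partition of $H$ into triples.

First suppose that $a_1$ and $a_2$ share a triple. Up to symmetry there are two possibilities.
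\begin{itemize}
\item If $\pi=\{\{a_1,a_2,b_1\},\{c_1,c_2,b_2\}\}$, then $a_2$ has j-envy for $b_2$. Its utility would rise from $r$ to $2q$, and each $c_i$ has $w(c_i,a_2)=q>p=w(c_i,b_2)$.
\item If $\pi=\{\{a_1,a_2,c_1\},\{c_2,b_1,b_2\}\}$, then $c_1$ has j-envy for $b_2$. Its utility would rise from $2q$ to $p+s$, while $w(c_2,c_1)=s>p=w(c_2,b_2)$ and $w(b_1,c_1)=p>0=w(b_1,b_2)$.
\end{itemize}

Now suppose that $a_1$ and $a_2$ lie in different triples, so that each has utility at most $2q$. The agents $b_1$ and $b_2$ may be together or apart.
\begin{itemize}
\item If they are together, then by symmetry we may take $\pi(a_2)=\{a_2,b_1,b_2\}$. Then $a_1$ has j-envy for $b_2$. It would obtain $r+q>2q$, while $w(a_2,a_1)=r>q=w(a_2,b_2)$ and $w(b_1,a_1)=q>0=w(b_1,b_2)$.
\item If they are apart, then $\pi(a_2)=\{a_2,b_i,c_j\}$ for some $i$ and $j$. Then $a_1$ has j-envy for $b_i$. It would obtain $r+q>2q$, while $w(a_2,a_1)=r>q\ge w(a_2,b_i)$ and $w(c_j,a_1)=q>p=w(c_j,b_i)$.\qedhere
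\end{itemize}
\end{proof}

\subsection{The reduction}
\label{sec:reduction3}

Let $\Gamma=(W,E)$ be an instance of $K_3$-Factor. We build a symmetric ASHG on $N=H\cup L\cup W$, where $L=\{l_1,\dots,l_6\}$ is a set of new agents. The valuations are as follows.
\begin{itemize}
\item Pairs within $H$ are valued as in Definition~\ref{def:H}. A pair with exactly one agent in $H$ has valuation $0$.
\item The pairs $l_1l_2$, $l_3l_4$ and $l_5l_6$ have valuation $s$. All other pairs within $L$ have valuation $p$.
\item A pair within $W$ has valuation $r$ if it is an edge of $\Gamma$, and $q$ otherwise.
\item A pair with one agent in $L$ and one in $W$ has valuation $r$.
\end{itemize}
In particular, every pair within $L\cup W$ has positive valuation. We begin by turning a $K_3$-factor into a j-envy-free partition.

\begin{lem}
\label{lem:triples-forward}
If $\Gamma$ has a $K_3$-factor, then $(N,w)$ has a j-envy-free partition into triples.
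\end{lem}
\begin{proof}
Let $\pi$ consist of the triangles of the factor together with
\[
\{a_1,c_1,c_2\},\quad\{a_2,l_1,l_2\},\quad\{b_1,l_3,l_4\},\quad\{b_2,l_5,l_6\}.
\]
No agent of $W$ has a valuation above $r$, and no agent has a valuation above $s$. So all agents of $W\cup L\cup\{c_1,c_2\}$ are protected. Nobody has j-envy for $a_1$, since the only agent that $c_1$ values above $a_1$ is $c_2$, who is in the same triple.

An agent with j-envy for $a_2$, $b_1$ or $b_2$ must be valued positively by two agents of $L$, so it lies in $W\cup L$. An agent of $W$ has utility $2r$ and would obtain $2r$. An agent of $L$ has utility $s$ and would obtain $2p\le s$. Neither would gain, so $\pi$ is j-envy-free.
\end{proof}

For the converse, say that a triple has \emph{type $i$} if it contains exactly $i$ agents of $H$.

\begin{lem}
\label{lem:types}
Every j-envy-free partition $\pi$ of $(N,w)$ has no triple of type $2$ and at least three triples of type $1$.
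\end{lem}
\begin{proof}
Let $n_i$ be the number of triples of type $i$, so that $n_1+2n_2+3n_3=6$. If $n_1=n_2=0$, then two triples of $\pi$ partition $H$, contradicting Theorem~\ref{thm:six}.

Suppose that $n_1$ and $n_2$ are both positive. The agent of $L\cup W$ in a triple of type $2$ has utility $0$. It has j-envy for the agent of $H$ in any triple of type $1$, because pairs within $L\cup W$ have positive valuation. This is a contradiction.

Suppose next that $n_1=0$ and $n_2>0$. Then $n_2=3$, so $H$ is divided into three pairs, each accompanied by an agent whom both members value at $0$. If $c_1c_2$ is one of these pairs, then $a_1$ has j-envy for the agent accompanying it, since $u_{a_1}(\pi)\le r<2q$. Otherwise $u_{c_1}(\pi)\le q$. As every other agent of $H$ values $c_1$ at $p$ or more, $c_1$ then has j-envy for the agent accompanying the pair of $c_2$, in whose place it would obtain at least $p+s>q$. Both alternatives are contradictions.

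Hence $n_2=0$, and $n_1$ is a positive multiple of $3$.
\end{proof}

\begin{lem}
\label{lem:triples-back}
If $(N,w)$ has a j-envy-free partition into triples, then $\Gamma$ has a $K_3$-factor.
\end{lem}
\begin{proof}
Let $\pi$ be such a partition, and suppose that some $v\in W$ lies in a triple of type $1$. Then $u_v(\pi)\le r$. By Lemma~\ref{lem:types} there is another triple of type $1$. Its two agents outside $H$ each value $v$ at $q$ or more, and value its agent of $H$ at $0$. Since $2q>r$, the agent $v$ has j-envy for that agent of $H$, a contradiction.

Thus each triple of type $1$ contains two agents of $L$. There are at least three such triples, so they cover $L$. As there is no triple of type $2$, every triple that meets $W$ is contained in $W$.

Each $v\in W$ has utility at least $2r$, since otherwise it has j-envy for the agent of $H$ in a triple of type $1$. So $v$ is adjacent in $\Gamma$ to both other members of its triple. The triples within $W$ therefore form a $K_3$-factor.
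\end{proof}

\begin{thm}
\label{thm:triples}
It is \NP-complete to decide whether a symmetric ASHG with valuations in $\{0,1,2,3,4\}$ has a j-envy-free partition into triples. The same is true for valuations in $\{0,2,3,5\}$.
\end{thm}
\begin{proof}
The problem is in \NP, and $(N,w)$ can be built from $\Gamma$ in polynomial time. Apply Lemmas~\ref{lem:triples-forward} and~\ref{lem:triples-back} with $(p,q,r,s)=(1,2,3,4)$ and with $(p,q,r,s)=(2,3,5,5)$.
\end{proof}

\section{Larger coalitions and valuations at most four}
\label{sec:larger}

In this section $k\ge4$ is fixed. In Section~\ref{sec:reductionk} we describe a reduction from $K_k$-Factor that uses only the valuations $0$, $2$, $3$ and $4$. In Section~\ref{sec:correctk} we prove it correct. We write $U=4(k-1)$ for the largest utility that these valuations allow.

\subsection{The reduction}
\label{sec:reductionk}

Let $\Gamma=(W,E)$ be an instance of $K_k$-Factor. The game has three kinds of agents: \emph{leaders}, \emph{ordinary agents} and \emph{dummies}. The ordinary agents are divided into disjoint \emph{groups} of size $k-1$. Indices $i$ and $j$ are taken modulo $3$.

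For each $v\in W$ and $i\in\{0,1,2\}$, create:
\begin{itemize}
\item a leader $x_{v,i}$;
\item a group $G_{v,i}$, with two distinguished members $y_{v,i}$ and $b_{v,i}$;
\item $3k|W|$ further groups, called the \emph{reserve groups} of $x_{v,i}$.
\end{itemize}
We call $x_{v,0}$ the \emph{root} of $v$. If $M$ agents have been created so far, add $(k-1)M+k$ dummies, so that $|N|=k(M+1)$. The non-zero valuations, all symmetric, are as follows.
\begin{enumerate}
\item Two members of the same group have valuation $3$. An ordinary agent and a dummy have valuation $2$.
\item Two leaders of the same vertex have valuation $4$. So do the roots of two adjacent vertices.
\item The leader $x_{v,i}$ values every member of $G_{v,i}\setminus\{y_{v,i}\}$ at $4$.
\item The leader $x_{v,i+1}$ values $y_{v,i}$ and $b_{v,i}$ at $3$, and the other members of $G_{v,i}$ at $4$.
\item In each of its own reserve groups, a leader values three members at $3$ and all other members at $4$. This is possible because $k-1\ge3$.
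\end{enumerate}
In particular, a leader values every dummy at $0$, and $w(x_{v,i},y_{v,i})=0$.

Define the coalition
\[
T_{v,i}=\{x_{v,i},x_{v,i+1}\}\cup\bigl(G_{v,i}\setminus\{y_{v,i}\}\bigr).
\]
A \emph{clique coalition} consists of the roots of $k$ pairwise adjacent vertices. We shall see that only the following coalitions are relevant to a leader $x_{v,i}$.
\begin{equation}
\label{eq:options}
\begin{array}{l|c}
\text{coalition} & \text{utility of }x_{v,i}\\ \hline
\text{a clique coalition (only if $i=0$)} & U\\
T_{v,i} & U\\
T_{v,i-1} & U-1\\
G_{v,i-1}\cup\{x_{v,i}\} & U-2\\
\text{a reserve group of $x_{v,i}$, together with $x_{v,i}$} & U-3
\end{array}
\end{equation}

Informally, the dummies and the reserve groups guarantee a minimum utility to each ordinary agent and each leader, and this excludes all other coalitions containing a leader. Each leader prefers $T_{v,i}$ to $T_{v,i-1}$, so the three leaders of a vertex have cyclic preferences. The cycle can be broken only by placing the root in a clique coalition.

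\subsection{Correctness}
\label{sec:correctk}

As before, we start with the construction of a partition from a factor.

\begin{lem}
\label{lem:larger-forward}
If $\Gamma$ has a $K_k$-factor, then $(N,w)$ has a j-envy-free partition.
\end{lem}
\begin{proof}
Place the roots in the clique coalitions given by the factor. For each $v\in W$, form $T_{v,1}$ and place $y_{v,1}$ with $k-1$ dummies. Complete every group other than the groups $G_{v,1}$ with one dummy. This uses at most $(k-1)M$ dummies. The number left is a multiple of $k$, and we divide them into coalitions arbitrarily. In the resulting partition, every leader has utility at least $U-1$ and every ordinary agent has utility at least $2(k-1)$.

Each member of a clique coalition or of some $T_{v,1}$ is valued at $4$ by another member, and so is protected. Every other ordinary agent shares its coalition with a dummy, and is protected because no dummy has a valuation above $2$. It remains to exclude j-envy of an agent $a$ for a dummy $z$. There are three possibilities for the coalition of $z$.
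\begin{itemize}
\item It consists of dummies. Then $a$ is valued positively by a dummy, so it is ordinary. It would obtain $2(k-1)$, which is no gain.
\item It consists of $y_{v,1}$ and $k-1$ dummies. Again $a$ is ordinary. Since $w(y_{v,1},a)>2$, it belongs to $G_{v,1}$ and hence to $T_{v,1}$. It has utility at least $3(k-1)$ there, and would obtain only $2(k-1)+1$.
\item It consists of $z$ and a group. Every member of the group values $a$ above $2$. So $a$ is a leader $x_{v,i}$, and the group is $G_{v,i-1}$ or a reserve group of $a$. By~\eqref{eq:options}, $a$ would obtain at most $U-2$, which is no gain.\qedhere
\end{itemize}
\end{proof}

For the converse, fix a j-envy-free partition $\pi$ of $(N,w)$. The next four lemmas determine its structure.

\begin{lem}
\label{lem:ordinary}
Every ordinary agent has utility at least $2(k-1)$ in $\pi$.
\end{lem}
\begin{proof}
There are $M+1$ coalitions and only $M$ agents that are not dummies, so some coalition consists of dummies. Dummies value each other at $0$ and ordinary agents at $2$. An ordinary agent with utility below $2(k-1)$ would therefore have j-envy for any member of this coalition.
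\end{proof}

Call a group \emph{free} if none of its members shares a coalition of $\pi$ with a leader.

\begin{lem}
\label{lem:free}
If $G$ is a free group, then $G\cup\{z\}\in\pi$ for some dummy $z$.
\end{lem}
\begin{proof}
Suppose that a coalition without leaders contains ordinary agents $a$ and $a'$ from different groups. They value each other at $0$. Each of the other $k-2$ members contributes at most $4$ to $u_a(\pi)+u_{a'}(\pi)$: a dummy contributes $4$ and an ordinary agent at most $3$. The sum is thus below $4(k-1)$, contradicting Lemma~\ref{lem:ordinary}.

Hence each coalition that meets $G$ contains only members of $G$ and dummies. As $|G|=k-1$, it contains at least one dummy. Suppose that two distinct coalitions $S$ and $S'$ meet $G$, in $g$ and $g'$ agents respectively, where $1\le g\le g'$. An agent $a\in S\cap G$ has utility $2(k-1)+g-1$, and would obtain $2(k-1)+g'$ in the place of a dummy $z\in S'$. The members of $G\cap S'$ value $a$ at $3$ and $z$ at $2$. The other dummies in $S'$ value $a$ at $2$ and $z$ at $0$. So $a$ has j-envy for $z$, a contradiction. Therefore $G$ lies in a single coalition, whose last member is a dummy.
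\end{proof}

\begin{lem}
\label{lem:positive}
Every leader has a positive valuation for each other member of its coalition in $\pi$.
\end{lem}
\begin{proof}
There are $3|W|$ leaders, so at most $3(k-1)|W|$ groups are not free. Each leader $x$ therefore has a free reserve group $G$, and $G\cup\{z\}\in\pi$ for some dummy $z$ by Lemma~\ref{lem:free}. Every member of $G$ values $x$ above $z$, and $u_x(G)=U-3$. Since $x$ has no j-envy for $z$, we have $u_x(\pi)\ge U-3$. If $x$ valued another member of its coalition at $0$, its utility would be at most $U-4$.
\end{proof}

\begin{lem}
\label{lem:options}
The coalition of each leader in $\pi$ is one of those listed in~\eqref{eq:options}.
\end{lem}
\begin{proof}
Let $S\in\pi$ contain a leader. By Lemma~\ref{lem:positive}, each leader in $S$ values all other members positively. In particular, $S$ contains no dummy. We distinguish three cases.
\begin{itemize}
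\item Suppose $S$ contains leaders of two different vertices. They value each other positively, so both are roots. Only roots can be valued positively by both. Thus $S$ consists of roots, and their vertices are pairwise adjacent. So $S$ is a clique coalition.

\item Suppose $S$ contains two leaders of the same vertex $v$. We may write them as $x_{v,i}$ and $x_{v,i+1}$. The agents valued positively by both are $x_{v,i+2}$ and the members of $G_{v,i}\setminus\{y_{v,i}\}$. Since $k\ge4$, the coalition $S$ contains a member of $G_{v,i}$. The leader $x_{v,i+2}$ values that member at $0$, so $x_{v,i+2}\notin S$. Hence $S=T_{v,i}$.

\item Suppose $S$ contains exactly one leader, $x_{v,i}$. Its other $k-1$ members are ordinary. If two of them came from different groups, the sum of their utilities would be at most
\[
8+3(k-3)=3k-1<4(k-1),
\]
where the last inequality uses $k\ge4$. This contradicts Lemma~\ref{lem:ordinary}. So $S\setminus\{x_{v,i}\}$ is a whole group. As $x_{v,i}$ values all its members positively, it is $G_{v,i-1}$ or a reserve group of $x_{v,i}$.\qedhere
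\end{itemize}
\end{proof}

\begin{lem}
\label{lem:larger-back}
If $(N,w)$ has a j-envy-free partition $\pi$, then $\Gamma$ has a $K_k$-factor.
\end{lem}
\begin{proof}
It is enough to show that every root lies in a clique coalition. Suppose that the root of $v$ does not. Any two of $T_{v,0},T_{v,1},T_{v,2}$ intersect, so at most one belongs to $\pi$. Hence some leader $x_{v,j}$ has none of them as its coalition, and in particular $T_{v,j-1}\notin\pi$. By Lemma~\ref{lem:options}, $x_{v,j}$ is placed either with one of its reserve groups or with $G_{v,j-1}$.

Suppose that it is placed with a reserve group, so that its utility is $U-3$. By Lemma~\ref{lem:options}, a coalition of $\pi$ that contains a leader and meets $G_{v,j-1}$ must be $T_{v,j-1}$ or $G_{v,j-1}\cup\{x_{v,j}\}$. Neither belongs to $\pi$, so $G_{v,j-1}$ is free. By Lemma~\ref{lem:free}, it forms a coalition with a dummy $z$. Every member of $G_{v,j-1}$ values $x_{v,j}$ above $z$, and $x_{v,j}$ would obtain $U-2$ in the place of $z$. So $x_{v,j}$ has j-envy for $z$, a contradiction.

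Therefore $G_{v,j-1}\cup\{x_{v,j}\}\in\pi$. The coalition of $x_{v,j-1}$ is neither $T_{v,j-1}$ nor a clique coalition, so its utility is at most $U-1$. In the place of $y_{v,j-1}$ it would obtain $U$. Every other member of $\pi(y_{v,j-1})$ values $x_{v,j-1}$ at $4$ and $y_{v,j-1}$ at $3$. So $x_{v,j-1}$ has j-envy for $y_{v,j-1}$, again a contradiction.
\end{proof}

\begin{thm}
\label{thm:larger}
For every fixed $k\ge4$, it is \NP-complete to decide whether a symmetric ASHG with valuations in $\{0,2,3,4\}$ has a j-envy-free partition into coalitions of size $k$.
\end{thm}
\begin{proof}
The problem is in \NP. For fixed $k$ the game $(N,w)$ has $O(|W|^2)$ agents and can be built in polynomial time. By Lemmas~\ref{lem:larger-forward} and~\ref{lem:larger-back}, it has a j-envy-free partition exactly when $\Gamma$ has a $K_k$-factor.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

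Symmetric ternary preferences always admit a j-envy-free partition into triples. Since the existence problem for general ternary preferences is \NP-complete~\cite[Thm.~4.12]{MCM24}, symmetry is what makes this case tractable. With valuations in $\{0,\dots,4\}$ symmetry no longer suffices: by Theorems~\ref{thm:triples} and~\ref{thm:larger}, the problem is \NP-complete for every fixed coalition size $k\ge3$.

For triples, the remaining range is $\{0,1,2,3\}$, and neither of our arguments covers it. The proof of Lemma~\ref{lem:improve} relies on the fact that an envious agent never moves to a triple in which it has fewer high pairs. This fails once an agent can prefer the values $2$ and $2$ to the values $3$ and $0$. In the six-agent game with $(p,q,r)=(1,2,3)$, lowering $s$ from $4$ to $3$ turns the required inequality $2q<p+s$ into an equality.

A natural first step is the set $\{0,2,3\}$. For triples, all sets of three values with $\alpha+\gamma<2\beta$ induce the same preferences as this one. An existence theorem for it would thus show, with Theorems~\ref{thm:ternary} and~\ref{thm:triples}, that hardness for symmetric preferences begins at exactly four distinct values.

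For $k\ge4$, we leave open the symmetric cases with maximum valuation $2$ or $3$.

\end{document}
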